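# Covariate-powered multiple testing without censoring or independence: false discovery rate control at the optimal price

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose that each of $m$ hypotheses comes with a p-value and a covariate, and that hypothesis weights are to be learned from these same data. Ignatiadis and Huber proved that independent hypothesis weighting (IHW) controls the false discovery rate (FDR) in finite samples if the hypotheses are mutually independent and small p-values are hidden from the weight learner. We change the testing step of IHW and obtain the same guarantee without either condition. The learner is arbitrary, and so is the dependence within known neighbourhoods of size at most $b$. The final choice among $N$ learned weight vectors may even use the p-values being tested. On every data set, the new procedure competes with fold-wise weighted Benjamini–Hochberg at level $\alpha/C_r$, provided no neighbourhood holds more than a share $1/r$ of a fold's discoveries. With suitable tuning, $C_r$ has order $(N\log b)^{1/r}$ and tends to one when $r\gg\log N+\log\log b$. It replaces the factor $\log m$ in the existing guarantee for IHW under dependence. A lower bound over all procedures shows that, for large enough $b$, this order is optimal for every $r$, as is the leading constant when $r\to\infty$. Under independence or positive dependence within folds, a single learned weight vector needs no correction of the level.

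## 1. Introduction

### 1.1. Motivation

Weighting can greatly increase the power of the Benjamini–Hochberg (BH) procedure [1, 8], and covariates make it possible to learn the weights from the data. IHW [13] does this by splitting the hypotheses into folds and learning each fold's weights from the others. The main theorem of Ignatiadis and Huber [11, Theorem 2] gives finite sample FDR control for a variant called IHWc. It has three restrictions.

- **Independence.** All hypotheses must be mutually independent. The later version [12] permits dependence within folds, but then divides the level by the Benjamini–Yekutieli (BY) factor $\sum_{k\le m}1/k\approx\log m$ [2].
- **Censoring.** P-values below a cutoff $\tau$ are replaced by zero during learning, and only these may be rejected. The learner thus cannot see the shape of the distribution in the region where decisions are made. A counterexample in [12] shows that the censoring cannot simply be omitted.
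- **No in-sample choice.** The p-values of a fold may play no part in choosing that fold's weights.

We construct a procedure, IHWd (IHW under dependence), that controls the FDR at the nominal level without these restrictions. Since error control alone could be had by rejecting nothing, we also bound its number of discoveries from below on every data set. The bound involves a correction $C_r$ of the level, and we show that this correction is essentially the smallest possible.

For example, take $m=10^7$ hypotheses in independent blocks of size $10^4$. The BY factor is $16.7$. If no block holds more than one percent of a fold's discoveries, our factor is about $2.1$. At one tenth of a percent it is about $1.33$, and an in-sample choice among a million weight vectors raises it only to $1.41$. These values come from (5) below with $\varepsilon=0.05$.

### 1.2. Outline

Section 2 recalls weighted BH and IHWc. Section 3 introduces the dependence model, and Section 4 the procedure. Section 5 states the main theorem, its consequences and the lower bound. Section 6 discusses earlier work, and Section 7 contains the main proofs.

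## 2. Multiple testing background

Write $[m]=\{1,\dots,m\}$, $\mathbf P=(P_i)_{i\in[m]}$ and $\mathbf X=(X_i)_{i\in[m]}$. Let $\mathscr H_0\subset[m]$ index the true nulls. For a rejection set $S$, put

$$\mathrm{FDP}(S)=\frac{|S\cap\mathscr H_0|}{|S|\vee1},\qquad \mathrm{FDR}=\mathbb E[\mathrm{FDP}(S)].$$

The expectation includes any external randomization.

### 2.1. Weighted BH and consistent sets

Let $I$ be a set of $n$ hypotheses with weights $W_i\ge0$. Following the notion of self-consistency in [3], call a nonempty set $A\subset I$ *$\beta$-consistent* for $W$ if

$$P_i\le \frac{\beta W_i|A|}{n}\qquad\text{for all }i\in A.$$

A union of such sets is again $\beta$-consistent. Weighted BH at level $\beta$ rejects the union of all of them.

The p-values are *positively regression dependent* (PRDS) if $t\mapsto\mathbb P[\mathbf P_I\in\mathcal U\mid P_i\le t]$ is nondecreasing for every null $i$ and every increasing measurable set $\mathcal U$. The following known result is used only in Theorem 2.

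**Fact 1** ([3, 23]). *If the p-values are PRDS, the null p-values are superuniform, and the weights are deterministic with average one, then weighted BH at level $\alpha$ has FDR at most $\alpha$. In particular, this applies to independent p-values.*

### 2.2. IHW and IHWc

IHW partitions $[m]$ into folds $I_1,\dots,I_K$. The weights in $I_l$ average to one and are computed from $\mathbf X$ and the p-values outside $I_l$. Weighted BH is then applied to all $m$ hypotheses. IHWc adds the censoring described above, and [11] proves that it controls the FDR under the following assumption.

**Assumption 1** (Independence). *The pairs $(P_i,X_i)$ are mutually independent. Each null $P_i$ is superuniform and independent of $X_i$.*

## 3. A model with dependence

### 3.1. Blocks and neighbourhoods

Partition $[m]$ into known *blocks*, and give each block $B$ a known *neighbourhood* $D_B$ with $B\subset D_B\subset[m]$. Put

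$$b=\max_B|D_B|,\qquad L=1+\log b .$$

**Assumption 2** (Local dependence). *For every block $B$, every $i\in B\cap\mathscr H_0$ and every $t\ge0$,*

$$\mathbb P\big[P_i\le t\mid \mathbf X,(P_j)_{j\notin D_B}\big]\le t\quad\text{almost surely.}$$

Nothing else is assumed about the joint law. The assumption covers three familiar settings:

- Assumption 1, with any partition and $D_B=B$.
- Independent blocks, such as chromosomes or plates, in which each null p-value is superuniform and independent of the covariates of its block [12]. Again $D_B=B$.
- Dependency graphs [20], conditionally on $\mathbf X$. The blocks are singletons, and $D_{\{i\}}$ consists of $i$ and its neighbours.

### 3.2. Spread and capped counts

The *spread* of a nonempty set $A$ is

$$\operatorname{sp}(A)=\left\lfloor \frac{|A|}{\max_B|A\cap D_B|}\right\rfloor .$$

It is at least $\max\{1,\lfloor |A|/b\rfloor\}$, and it can be large even when $|A|$ is far smaller than $b$.

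For $c>0$, define the *capped count*

$$s_c(A)=\max\Big\{\sum_{i\in A}\xi_i:\ 0\le \xi_i\le \tfrac1c,\ \ \sum_{i\in A\cap D_B}\xi_i\le1\text{ for all }B\Big\}.$$

When $D_B=B$ for all blocks, this equals $\sum_B\min\{1,|A\cap B|/c\}$.

**Lemma 1.** *The function $s_c$ is nondecreasing under inclusion, and*

$$s_c(A)\le |A|/c,\qquad s_c(A\setminus D_B)\ge s_c(A)-1 .$$

*If $\operatorname{sp}(A)\ge r$ and $c\le|A|/r$, then $s_c(A)\ge r$.*

*Proof.* Monotonicity and the first bound are immediate. Deleting the coordinates in $D_B$ from a feasible $\xi$ lowers its sum by at most one. For the last claim, take $\xi_i=r/|A|$. □

## 4. Data-driven hypothesis weighting without censoring

Fix a level $\alpha\in(0,1)$, a tuning constant $\varepsilon\in(0,1]$ and integers $K,N\ge1$.

### 4.1. Learning a list of weights

Let the folds $I_1,\dots,I_K$ be nonempty unions of blocks that partition $[m]$, and put $\theta_l=|I_l|/m$. The folds and the learner may use the covariates and an independent random seed. We regard the seed as part of $\mathbf X$. The training set of fold $l$ is

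$$T_l=[m]\setminus\bigcup_{B\subset I_l}D_B .$$

If $D_B=B$ for all blocks, this is the complement of the fold, as in IHW.

A *learner* is any measurable function of $(\mathbf X,\mathbf P_{T_l})$ that returns vectors $W^1,\dots,W^N\in[0,\infty)^{I_l}$ with

$$\sum_{B\subset I_l}\omega_B\le|I_l|,\qquad\text{where }\ \omega_B=\max_{\nu\le N}\sum_{i\in B}W_i^\nu. \tag{1}$$

For $N=1$, this is the usual weight budget, so every IHW learner qualifies. For $N>1$, it suffices to normalize each vector to average one within each block. The list might contain fits from different models or tuning parameters.

The choice $K=1$ is allowed. There is then no hypothesis splitting: the list depends on the covariates alone, and all learning from p-values happens in the next step.

### 4.2. Testing within a fold

For $y\ge1$, let

$$\psi(y)=\log y-1+1/y,$$

and let $\Gamma:[0,\infty)\to[1,\infty)$ be the inverse of this increasing function. Since $\log y-1\le\psi(y)\le\log y$,

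$$e^x\le\Gamma(x)\le e^{x+1}. \tag{2}$$

Near zero, $\Gamma(x)=1+\sqrt{2x}+O(x)$. The identity $\psi(yy')-\psi(y)-\psi(y')=(1-1/y)(1-1/y')$ gives

$$\psi(y)+\psi(y')\le\psi(yy'),\qquad \Gamma(x+x')\le\Gamma(x)\Gamma(x'). \tag{3}$$

For integers $r\ge1$, define

$$x_r=\frac1r\log\frac{(r+1)^3NL}{\varepsilon},\qquad \lambda_r=\frac r{\Gamma(x_r)},\qquad \delta_r=\frac1{e^{rx_r}-1}, \tag{4}$$

$$C_r=(1+\varepsilon)\Big(1+\frac1r\Big)\Gamma(x_r). \tag{5}$$

Both $x_r$ and $C_r$ decrease in $r$. Finally, let

$$h_r(s)=\begin{cases}0,& 0\le s\le\lambda_r,\\ \min\big\{1,\ \delta_r\big(e^{s\psi(s/\lambda_r)}-1\big)\big\},& s>\lambda_r.\end{cases}$$

This function is nondecreasing, and $h_r(r)=1$. The term $e^{s\psi(s/\lambda)}$ is the Poisson likelihood ratio statistic for a count $s$ against the mean $\lambda$.

> **Algorithm 1: Randomized step-up test in a fold $I$ of size $n$**
>
> 1. A *candidate* is a triple of integers $(\nu,r,u)$ with $\nu\in[N]$, $r\in[n]$ and $0\le u\le\lceil\log b/\log(1+1/r)\rceil$. Its cap, threshold and rejection set are
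> $$c=(1+1/r)^u,\qquad t=\frac{\alpha\lambda_rc}{(1+\varepsilon)n},\qquad A=\{i\in I:P_i\le tW_i^\nu\}.$$
> 2. Visit the candidates in order of decreasing $t$, breaking ties by a fixed rule. At each one, use a fresh coin to stop with probability $h_r(s_c(A))$.
> 3. Return the set $A$ at which the search stops, or $\emptyset$ if it never stops.

The algorithm searches over $r$, so the spread need not be known in advance.

### 4.3. Pooling the folds

A union of rejection sets need not inherit their FDR guarantees, because the share of each set in the union is random. We therefore fix these shares.

> **Algorithm 2: IHWd**
>
> **(IHWd1)** For each fold, learn weights as in Section 4.1 from the uncensored training p-values.
>
> **(IHWd2)** Apply Algorithm 1 to each fold at the full level $\alpha$, obtaining $S_1,\dots,S_K$.
>
> **(IHWd3)** Put $R=\lfloor\min_l|S_l|/\theta_l\rfloor$. If $R=0$, reject nothing. Otherwise reject a random set $S\subset\bigcup_lS_l$ of size exactly $R$ that contains each $i\in S_l$ with probability $\pi_i=R\theta_l/|S_l|$.

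Since $\pi_i\le1$ and $\sum_i\pi_i=R$, systematic sampling [18] provides such a set. Lay half-open intervals of lengths $\pi_i$ end to end on $[0,R)$, draw $Z$ uniformly from $[0,1)$, and keep the intervals that contain one of $Z,Z+1,\dots,Z+R-1$.

With equal folds, each $S_l$ is thinned to the size of the smallest. With $K=1$, nothing is removed.

## 5. Finite sample results

The next lemma lets us analyse one fold at a time. It holds however the p-values of one fold affect the weights of the others, and this is why censoring becomes unnecessary.

**Lemma 2.** *For arbitrary random sets $S_l\subset I_l$, the output of (IHWd3) satisfies*

$$\mathbb E[\mathrm{FDP}(S)]\le\sum_l\theta_l\,\mathbb E[\mathrm{FDP}(S_l)\mid\mathbf X]$$

*after the right side is averaged over $\mathbf X$. In particular, $\mathrm{FDR}\le\alpha$ if $\mathbb E[\mathrm{FDP}(S_l)\mid\mathbf X]\le\alpha$ for all $l$.*

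*Proof.* Condition on the data and on $S_1,\dots,S_K$. If $R=0$, the FDP is zero. Otherwise its conditional mean is

$$\frac1R\sum_l\sum_{i\in S_l\cap\mathscr H_0}\frac{R\theta_l}{|S_l|}=\sum_l\theta_l\,\mathrm{FDP}(S_l).\qquad\square$$

### 5.1. IHWd controls the FDR

The following is our main result.

**Theorem 1.** *For every learner, IHWd has the following properties.*

*(a) Under Assumption 2,*

$$\mathrm{FDR}_{\mathrm{IHWd}}\le\alpha .$$

*(b) Fix any data set and any integer $r\ge1$. Suppose each fold $I_l$ contains a set $A_l$ of spread at least $r$ that is $(\alpha/C_r)$-consistent for one of the fold's weight vectors. Then, whatever the outcome of the randomization,*

$$R\ \ge\ \max\left\{1,\ \Big\lfloor\frac1{C_r}\min_l\frac{|A_l|}{\theta_l}\Big\rfloor\right\}.$$

*If $N=1$, then moreover $S_l\supset A_l$ for all $l$, and $R\ge\lfloor\min_l|A_l|/\theta_l\rfloor$.*

*(c) Each nonempty $S_l$ is $\alpha$-consistent for one of the fold's weight vectors.*

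*Proof.* See Section 7.1. □

For $K=1$, part (b) compares IHWd with the best weight vector in hindsight. If weighted BH at level $\alpha/C_r$ makes $k$ discoveries of spread at least $r$ with some vector in the list, then IHWd makes at least $k/C_r$ discoveries.

Infinite classes can be handled by rounding. Suppose, for example, that the covariate has $J$ levels, equally frequent in every block. Fix $r$, and list the level weights $Jv/(r+J)$, where $v$ ranges over the nonnegative integer vectors with sum $r+J$. Then $N\le(r+J+1)^J$. Any level weights $w$ of average one are at most $1+J/r$ times a listed vector: choose $v_j\ge\lceil rw_j/J\rceil$. So the comparison extends to all such $w$, with the level divided by a further factor $1+J/r$.

### 5.2. No correction is needed under independence or positive dependence

**Theorem 2.** *Let $N=1$, let $T_l=[m]\setminus I_l$, and let the weights average to one in each fold. Replace Algorithm 1 in (IHWd2) by weighted BH at level $\alpha$. Suppose that, conditionally on $(\mathbf X,\mathbf P_{T_l})$, the p-values in each fold $I_l$ are PRDS with superuniform nulls. This holds in particular under Assumption 1.*

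*Then the FDR is at most $\alpha$ for every learner. Parts (b) and (c) of Theorem 1 hold with $C_r=1$ and no condition on the spread.*

*Proof.* Conditionally on $(\mathbf X,\mathbf P_{T_l})$, the weights in $I_l$ are fixed. Apply Fact 1 and then Lemma 2. The remaining claims hold because $S_l$ is the union of all $\alpha$-consistent subsets of $I_l$. □

### 5.3. IHWd retains the power of uncensored IHW

In this subsection $N=1$, the weights average to one in each fold, and IHW is run with the same weights as IHWd.

**Corollary 1.** *Let $\gamma\in(0,1]$. Suppose IHW at level $\gamma\alpha/C_r$ rejects a nonempty set $A$ such that $|A\cap I_l|\ge\gamma\theta_l|A|$ and $\operatorname{sp}(A\cap I_l)\ge r$ for all $l$. Then IHWd at level $\alpha$ makes at least $\lfloor\gamma|A|\rfloor$ discoveries.*

*Proof.* We have $\gamma|A|/m\le|A\cap I_l|/|I_l|$, so $A\cap I_l$ is $(\alpha/C_r)$-consistent in its fold. Apply Theorem 1(b). □

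**Corollary 2.** *Let $m\to\infty$ with $K$ fixed, the $\theta_l$ bounded away from zero, $b(1+\log L)=o(m)$ and $\varepsilon=b/m$. Put $A_l(t)=\{i\in I_l:P_i\le tW_i\}$. Suppose that*

$$|A_l(t)|/|I_l|\to F(t)\quad\text{in probability, for all }l\text{ and }t>0 .$$

*Suppose also that $F$ is continuous and that, for some $t^*>0$, we have $F(t)>t/\alpha$ on $(0,t^*)$ and $F(t)<t/\alpha$ on $(t^*,\infty)$. Then the two rejection sets at level $\alpha$ satisfy*

$$\frac{|S_{\mathrm{IHWd}}\,\triangle\, S_{\mathrm{IHW}}|}{|S_{\mathrm{IHW}}|\vee1}\to0\quad\text{in probability.}$$

*Proof.* See Section 7.2. □

For independent blocks of equal size, the condition on $b$ holds as soon as the number of blocks grows faster than $\log\log m$.

### 5.4. The correction is optimal

Consider $K$ folds, each made of $M\ge r$ blocks of size $b$, with $D_B=B$. Call $C\ge1$ *attainable* if, for every deterministic choice of $N$ weight vectors per fold satisfying (1), there is a possibly randomized procedure with two properties:

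1. Its FDR is at most $\alpha$ whenever the blocks are independent and the null p-values are superuniform.
2. It makes at least one discovery whenever every fold contains a set of spread at least $r$ that is $(\alpha/C)$-consistent for one of the fold's weight vectors.

Let $C^*$ be the infimum of the attainable values. Theorem 1 gives $C^*\le C_r$. The competing procedure is allowed to know $r$, and it only has to make a single discovery.

**Theorem 3.** *Let $\alpha\le1/2$.*

*(a) If $b\ge4N^2$, then for all $M\ge r\ge1$ and with $\varepsilon=1$,*

$$\frac1{84}\Big(\frac{NL}{\log(3K)}\Big)^{1/r}\le C^*\le C_r\le87\,(NL)^{1/r}.$$

*(b) Put $y_0=\Gamma\big(\log(NL)/r\big)$. Fix $K$, and let the other parameters vary so that $r\to\infty$, $M/r\to\infty$ and $b/y_0^2\to\infty$. Then, with $\varepsilon=1/r$,*

$$C^*/y_0\to1\qquad\text{and}\qquad C_r/y_0\to1 .$$

*Proof.* See Section 7.3. □

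In the regime of (b), the optimal correction is therefore asymptotic to the solution $C\ge1$ of

$$\log C-1+\frac1C=\frac{\log N+\log\log(eb)}{r}.$$

The two terms in the numerator are the cost of choosing weights in sample and the cost of dependence.

**Remark 1.** IHWd does not dominate IHWc or IHW with the BY correction on every data set. A fold with few discoveries limits the pooled count, and for very small $r$ the constants in $C_r$ make it larger than the BY factor. The testing and pooling steps are randomized, and thinning can discard a very small p-value. Theorem 3 concerns the level correction needed for a guarantee on all data sets. It does not claim that the count in Theorem 1(b) is optimal.

## 6. Connection to previous and related approaches

### 6.1. Connection to IHWc and other learned weights

Hypothesis splitting, and the fact that it leaves a null p-value valid given its fold's weights, are due to [11–13]. Censoring comes from SABHA [17], which learns weights in sample and bounds the FDR by $\alpha$ plus a complexity term. Zhao and Zhou [25] obtain exact control under independence with censored leave-one-out weights. Ignatiadis, Wang and Ramdas [14] improve weighted procedures that adapt to the null proportion, also under independence. AdaPT [16] relies on independence and masks the p-values in a different way. Durand [6] optimizes group weights in sample, with asymptotic guarantees.

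Several of these methods estimate the null proportion. IHWd, like IHWc, does not.

### 6.2. Connection to testing under local dependence

The closest work is that of Nguyen and Fithian [20], from which we take the neighbourhood model and the idea of bounding a contribution to the FDR after deleting a neighbourhood. Ramdas [22] improves their IndBH procedure, and Guo and Sarkar [10] treat independent blocks through combined block p-values. These methods do not learn weights from covariates.

The graph-adapted procedures of [20] are self-consistent, and they keep a rejection when its neighbours' p-values are set to one. This is costly for large blocks. With $M$ blocks of size $b$, choose a rejected hypothesis and set the rest of its block to one. Repeat until all rejections lie in blocks treated in this way. Between $1$ and $M$ rejections remain, so some p-value is at most $\alpha/b$.

Such procedures therefore reject nothing if all p-values exceed $\alpha/b$. By comparison, IHWd with $K=N=1$ and unit weights rejects everything if all p-values are at most $\alpha/C_M$.

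Guo and Rao [9] showed that the BY factor is sharp for BH under arbitrary dependence. Our lower bound also places p-values on many scales, but it applies to all procedures and accounts for independent blocks and a choice of weights.

### 6.3. Connection to randomization and cross-fitting

Fithian and Lei [7] introduced conditional error budgets with random pruning, and suggested extending them to adaptive weights. Their calibration uses a model for the joint law of the data. Xu and Ramdas [24] use randomization to improve procedures valid under arbitrary dependence. Cross-fitted FDR procedures such as [5, 21] run two folds at level $\alpha/2$ and take the union. Lemma 2 avoids this division of the level.

Three of our tools have antecedents in other fields. The sequential coins resemble the permute-and-flip mechanism of differential privacy [19]. The capped count is a Lipschitz extension of the kind used for private graph statistics [15]. Inequality (6) below is modelled on the Poisson Stein equation [4].

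## 7. Main proofs

### 7.1. Theorem 1: IHWd controls the FDR

We first record two properties of the constants.

**Lemma 3.** *If $s>0$ and $\max\{0,s-1\}\le s'\le s$, then*

$$\frac{h_r(s)}{s}\le\frac{h_r(s')+\delta_r}{\lambda_r}. \tag{6}$$

*Moreover, the sum of $\delta_r$ over all candidates $(\nu,r,u)$ of a fold is at most $\varepsilon$.*

*Proof.* Drop the index $r$, and put $\Lambda(s)=\int_0^s\max\{0,\log(v/\lambda)\}\,dv$. This vanishes for $s\le\lambda$ and equals $s\psi(s/\lambda)$ for $s\ge\lambda$. Hence $h=\min\{1,\delta(e^\Lambda-1)\}$.

Inequality (6) is trivial if $s\le\lambda$. If $s>\lambda$, then $\Lambda(s)-\Lambda(s')\le\log(s/\lambda)$, and so

$$\frac\lambda s\,h(s)\le\min\Big\{1,\ \frac\lambda s\,\delta e^{\Lambda(s)}\Big\}\le\min\{1,\ \delta e^{\Lambda(s')}\}\le h(s')+\delta .$$

For the second claim, $\log(1+1/r)\ge1/(r+1)$ shows that $u$ takes at most $2+(r+1)\log b\le(r+1)L$ values. Also,

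$$\frac1{\delta_r}=\frac{(r+1)^3NL}{\varepsilon}-1\ge\frac{r(r+1)^2NL}{\varepsilon}.$$

The sum is therefore at most $\sum_{r\ge1}\varepsilon/(r(r+1))=\varepsilon$. □

Fix a fold $I=I_l$ of size $n$. Number its candidates $j=1,2,\dots$ in the order of the search, which does not depend on the p-values. In the rest of this subsection, a subscript $j$ on $\nu,c,t,A,\lambda,\delta$ or $h$ denotes the quantity belonging to candidate $j$.

*Proof of (a).* Put

$$a_j=h_j\big(s_{c_j}(A_j)\big),\qquad \sigma_j=\prod_{j'<j}(1-a_{j'}).$$

Given the data, the search returns candidate $j$ with probability $\sigma_ja_j$. Writing $V_{B,j}=|A_j\cap B\cap\mathscr H_0|$, we have

$$\mathbb E[\mathrm{FDP}(S_l)\mid\mathbf P,\mathbf X]=\sum_{B\subset I}\sum_j\sigma_j\,\frac{a_j}{|A_j|\vee1}\,V_{B,j}. \tag{7}$$

Fix a block $B\subset I$. Define $a_j^B$ and $\sigma_j^B$ in the same way, but with every set $A_j$ replaced by $A_j\setminus D_B$. By monotonicity $a_j^B\le a_j$ for all $j$, so

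$$\sigma_j\le\sigma_j^B. \tag{8}$$

By Lemma 1, $|A_j|\ge c_js_{c_j}(A_j)$, and deleting $D_B$ lowers the capped count by at most one. Thus (6) gives

$$\frac{a_j}{|A_j|\vee1}\le\frac{a_j^B+\delta_j}{c_j\lambda_j}. \tag{9}$$

This is trivially true if $a_j=0$.

Let $\mathcal F_B$ be the $\sigma$-field generated by $\mathbf X$ and the p-values outside $D_B$. Since $T_l\cap D_B=\emptyset$, all weight vectors of the fold are $\mathcal F_B$-measurable. Hence so are $\omega_B$, the sets $A_j\setminus D_B$, and the numbers $a_j^B$ and $\sigma_j^B$. Assumption 2 yields

$$\mathbb E[V_{B,j}\mid\mathcal F_B]\le t_j\sum_{i\in B}W_i^{\nu_j}\le\frac{\alpha\,c_j\lambda_j}{(1+\varepsilon)n}\,\omega_B. \tag{10}$$

By (8)–(10), the contribution of $B$ to (7) has conditional expectation given $\mathcal F_B$ at most

$$\frac{\alpha\,\omega_B}{(1+\varepsilon)n}\sum_j\sigma_j^B\,(a_j^B+\delta_j)\le\frac{\alpha\,\omega_B}{n}.$$

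Here we used $\sum_j\sigma_j^Ba_j^B=1-\prod_j(1-a_j^B)\le1$ and $\sum_j\sigma_j^B\delta_j\le\varepsilon$.

Now take expectations given $\mathbf X$, sum over $B$ and use (1). This gives $\mathbb E[\mathrm{FDP}(S_l)\mid\mathbf X]\le\alpha$, and Lemma 2 completes the proof.

*Proof of (c).* The search can stop at $j$ only if $s_{c_j}(A_j)>\lambda_j$. In that case

$$|A_j|>c_j\lambda_j\ge nt_j/\alpha. \tag{11}$$

Thus $t_j\le\alpha|A_j|/n$, and $A_j$ is $\alpha$-consistent for $W^{\nu_j}$.

*Proof of (b).* Let $A$ be the given set in fold $l$, consistent for $W^\nu$. Since $C_r$ decreases in $r$, it suffices to treat $r=\operatorname{sp}(A)$. Then $r\le n$. With $v=\max_B|A\cap D_B|\le b$, we have $rv\le|A|<(r+1)v$, and hence

$$1\le|A|/r<b(1+1/r).$$

Let $u\ge0$ be the largest integer with $c=(1+1/r)^u\le|A|/r$. The last display gives $u\le\lceil\log b/\log(1+1/r)\rceil$, so $(\nu,r,u)$ is a candidate. Maximality of $u$ gives $c>|A|/(r+1)$. Since $C_r=(1+\varepsilon)(r+1)/\lambda_r$, the threshold of this candidate satisfies

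$$t=\frac{\alpha\lambda_rc}{(1+\varepsilon)n}\ge\frac{\alpha|A|}{C_rn}.$$

Its rejection set therefore contains $A$. By Lemma 1, its capped count is at least $r$, so its stopping probability is one.

Consequently the search stops at some $j$ with $t_j\ge t$. By (11), $|S_l|>|A|/C_r$, and in particular $S_l\ne\emptyset$. If $N=1$, the rejection sets increase with the threshold, so $S_l\supset A$. The bounds on $R$ follow from (IHWd3) and $\theta_l\le1$. □

### 7.2. Corollary 2: Asymptotic equivalence with IHW

Fix $0<t_-<t^*<t_+$. The inclusions below hold with probability tending to one.

The functions $|A_l(t)|/|I_l|$ are monotone and $F$ is continuous, so the convergence is uniform on compact subsets of $(0,\infty)$. If $A\subset I_l$ is $\alpha$-consistent, then $t=\alpha|A|/|I_l|$ satisfies

$$t\le\alpha,\qquad A\subset A_l(t),\qquad |A_l(t)|/|I_l|\ge t/\alpha .$$

Uniform convergence excludes all $t\in[t_+,\alpha]$. By Theorem 1(c), $S_l\subset A_l(t_+)$.

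Choose $\eta>0$ with $F(t_-)>(1+\eta)t_-/\alpha$. With probability tending to one, $A_l(t_-)$ is $\alpha/(1+\eta)$-consistent and has spread at least $r=\lfloor|I_l|t_-/(\alpha b)\rfloor$. This $r$ has order $m/b$, so $x_r\to0$ and $C_r\to1$. The proof of Theorem 1(b) gives $A_l(t_-)\subset S_l$.

The same reasoning, applied to weighted BH on $[m]$, places $S_{\mathrm{IHW}}$ between $\bigcup_lA_l(t_-)$ and $\bigcup_lA_l(t_+)$.

Now let $t_\pm\to t^*$. It follows that $\bigcup_lS_l$ and $S_{\mathrm{IHW}}$ differ in $o_{\mathbb P}(m)$ elements. Also, $|S_l|/|I_l|$ and $|S_{\mathrm{IHW}}|/m$ converge in probability to $F(t^*)=t^*/\alpha>0$. So does $R/m$, and therefore (IHWd3) removes only $o_{\mathbb P}(m)$ elements. □

### 7.3. Theorem 3: The correction is optimal

We construct a mixture of valid models in which consistent sets are likely to exist, although no hypothesis has a small posterior probability of being null.

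**Lemma 4.** *Let $G\ge1$, $d\ge3$ and $U\ge1$ be integers with $d^U\le b':=\lfloor b/G\rfloor$. Let $q\in(0,1)$, and fix words $z^1,\dots,z^N\in[G]^M$. Mark each element of $[M]\times[G]$ independently with probability $q$. Let $\rho$ be the probability that, for some $\nu$, at least $r$ of the pairs $(k,z_k^\nu)$, $k\in[M]$, are marked.*

*If $\alpha\le1/2$ and $\Pi:=1-K(1-\rho)^U>1/2$, then*

$$C^*\ge\frac r{Mq}\,(1-q)\Big(1-\frac2d\Big)\Pi .$$

*Proof.* Let $C$ be attainable, and put

$$\beta=\frac\alpha C,\qquad \eta=\min\Big\{1,\ \frac{\beta r}{Mq}(1-q)\Big(1-\frac2d\Big)\Big\}.$$

*The weights.* In every block, choose $G$ disjoint strata of size $b'$. In the $k$-th block of each fold, let $W^\nu$ equal $b/b'$ on stratum $z_k^\nu$ and zero elsewhere. These weights satisfy (1).

*The p-values.* For $u\in[U]$, put

$$c_u=d^{u-1},\qquad t_u=\frac{\beta rc_u}{Mb'}<1 .$$

We have $\sum_uc_u\le b'/(d-1)$. Independently in each stratum, draw disjoint sets $E_1,\dots,E_U$ of sizes $c_1,\dots,c_U$ uniformly at random. Independently label each set *absent*, *null* or *alternative*, with probabilities $1-q$, $q\eta$ and $q(1-\eta)$.

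Set $P_i=t_u$ if $i$ lies in a set $E_u$ that is not absent. Set all other p-values to one. The alternatives are exactly the members of the sets labelled alternative.

*Validity.* Let $\Theta$ record, in every stratum, the pairs $(u,E_u)$ labelled alternative. Given $\Theta$, the set $\mathscr H_0$ is fixed and the blocks are independent. Each remaining set $E_v$ is a uniform subset of the nulls in its stratum, which number at least $b'(d-2)/(d-1)$. It is independently labelled null with probability at most $q\eta/(1-q)$.

Since $\sum_{v\le u}c_v\le c_ud/(d-1)$, every null $i$ satisfies

$$\mathbb P[P_i\le t_u\mid\Theta]\le\frac{q\eta}{1-q}\cdot\frac{c_u}{(1-2/d)\,b'}\le t_u .$$

The p-values take only the values $t_1,\dots,t_U,1$, so the nulls are superuniform given $\Theta$. A procedure attaining $C$ thus has FDR at most $\alpha$ given $\Theta$, and hence also under the mixture.

*Forced discoveries.* Fix a fold and a scale $u$, and mark the strata in which $E_u$ is not absent. With probability $\rho$, some word $z^\nu$ meets at least $r$ marks. The union $A$ of $r$ of the corresponding sets has size $rc_u$ and spread $r$. It is $\beta$-consistent for $W^\nu$, because

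$$t_u=\beta\cdot\frac b{b'}\cdot\frac{|A|}{Mb}.$$

The marks at different scales are independent. So with probability at least $\Pi$, every fold contains such a set, and the procedure must make a discovery.

*Their cost.* The p-values depend only on the sets $E_u$ and on which of them are absent. Given $\mathbf P$, a hypothesis is therefore null with probability $\eta$ if $P_i<1$, and with probability one otherwise. Hence

$$\alpha\ge\mathbb E[\mathrm{FDP}(S)]\ge\eta\,\mathbb P[S\ne\emptyset]\ge\eta\,\Pi .$$

Since $\Pi>\alpha$, we must have $\eta<1$. Substituting the definition of $\eta$ gives the claimed bound for $C$, and so for $C^*$. □

*Proof of Theorem 3(a).* By (2) and $(r+1)^{1/r}\le2$,

$$C_r\le4e\,\big((r+1)^3NL\big)^{1/r}\le32e\,(NL)^{1/r}\le87\,(NL)^{1/r}.$$

For the lower bound, take $G=N$, $z^\nu=(\nu,\dots,\nu)$, $d=4$ and $U=\lfloor\log_4b'\rfloor\ge1$. Then $4^{U+1}\ge b'+1>b/N\ge\sqrt b$, so

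$$L\le1+2(U+1)\log4\le7U .$$

Put $y=\frac12\big(NU/\log(3K)\big)^{1/r}$. It suffices to show that $C^*\ge y/6$. This is trivial if $y<2$.

Otherwise take $q=r/(My)\le1/2$. Using $\binom Mr\ge(M/r)^r$ and $1-q\ge4^{-q}$, a given word meets exactly $r$ marks with probability

$$p\ge\Big(\frac{Mq}r\Big)^r(1-q)^M\ge y^{-r}4^{-r/y}\ge(2y)^{-r}=\frac{\log(3K)}{NU}.$$

The words use disjoint strata, so $(1-\rho)^U\le(1-p)^{NU}\le1/(3K)$ and $\Pi\ge2/3$. Lemma 4 gives $C^*\ge y\cdot\frac12\cdot\frac12\cdot\frac23=y/6$. □

*Proof of Theorem 3(b).* By (3),

$$C^*\le C_r\le(1+1/r)^2\,\Gamma\Big(\frac{4\log(r+1)}r\Big)\,y_0=(1+o(1))\,y_0 .$$

For the lower bound, fix $\zeta>1$ and an integer $d\ge3$. Then fix $\kappa>2$ so large that $\log(1-2/\kappa)>-\psi(\zeta)/2$. Put $y=y_0/\zeta$. If $y\le1$, then $C^*\ge y$ already, so we may assume $y>1$. Take

$$q=\frac r{My},\qquad G=\lceil\kappa y\rceil,\qquad U=\lfloor\log_db'\rfloor .$$

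Then $qG\le(\kappa+1)r/M\to0$. Also $b\to\infty$ and eventually $G\le\sqrt b$, so eventually $U\ge\max\{1,L/(3\log d)\}$.

In the marking experiment of Lemma 4, the number of blocks with at least one mark is binomial with mean

$$M\big(1-(1-q)^G\big)=(1+o(1))\,rG/y\to\infty .$$

By Chebyshev's inequality, with probability tending to one this number is at least $M_0=\lceil(1-1/\kappa)rG/y\rceil$.

Given such marks, the number of marks met by a uniformly random word stochastically dominates a $\mathrm{Binomial}(M_0,1/G)$ variable. It therefore reaches $r$ with probability at least

$$p=\frac1{r!}\Big(\frac{M_0-r}G\Big)^r\Big(1-\frac1G\Big)^{M_0}.$$

From $G\ge\kappa y\ge\kappa$ we obtain

$$\frac{M_0-r}G\ge\Big(1-\frac2\kappa\Big)\frac ry,\qquad \Big(1-\frac1G\Big)^{M_0}\ge e^{-M_0/(G-1)}\ge e^{-r/y-1}.$$

By (3), $\psi(y)\le\psi(y_0)-\psi(\zeta)$. Together with Stirling's formula, this gives

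$$\frac{\log p}r\ge-\psi(y)+\log\Big(1-\frac2\kappa\Big)-o(1)\ge-\frac{\log(NL)}r+\frac{\psi(\zeta)}2-o(1).$$

Thus $NLp\to\infty$, and so $NUp\to\infty$.

Draw the $N$ words independently and uniformly. Averaging over this draw shows that some fixed choice of words has

$$\rho\ge(1-o(1))\,(1-e^{-Np}).$$

Every subsequence has a further subsequence on which $Np$ either tends to infinity or is bounded. In the first case $\rho\to1$. In the second, $\rho$ is at least a constant multiple of $Np$, so $U\rho\to\infty$. In both cases $(1-\rho)^U\to0$, and hence $\Pi\to1$.

Lemma 4 now gives $\liminf C^*/y_0\ge(1-2/d)/\zeta$. Let $d\to\infty$ and $\zeta\downarrow1$. □

## References

[1] Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. *J. R. Stat. Soc. B* **57** 289–300.

[2] Benjamini, Y. and Yekutieli, D. (2001). The control of the false discovery rate in multiple testing under dependency. *Ann. Statist.* **29** 1165–1188.

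[3] Blanchard, G. and Roquain, E. (2008). Two simple sufficient conditions for FDR control. *Electron. J. Stat.* **2** 963–992.

[4] Chen, L. H. Y. (1975). Poisson approximation for dependent trials. *Ann. Probab.* **3** 534–545.

[5] Duan, B., Wasserman, L. and Ramdas, A. (2021). Interactive identification of individuals with positive treatment effect while controlling false discoveries. arXiv:2102.10778.

[6] Durand, G. (2019). Adaptive p-value weighting with power optimality. *Electron. J. Stat.* **13** 3336–3385.

[7] Fithian, W. and Lei, L. (2022). Conditional calibration for false discovery rate control under dependence. *Ann. Statist.* **50** 3091–3118.

[8] Genovese, C. R., Roeder, K. and Wasserman, L. (2006). False discovery control with p-value weighting. *Biometrika* **93** 509–524.

[9] Guo, W. and Rao, M. B. (2008). On control of the false discovery rate under no assumption of dependency. *J. Statist. Plann. Inference* **138** 3176–3188.

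[10] Guo, W. and Sarkar, S. (2020). Adaptive controls of FWER and FDR under block dependence. *J. Statist. Plann. Inference* **208** 13–24.

[11] Ignatiadis, N. and Huber, W. (2017). Covariate-powered weighted multiple testing with false discovery rate control. arXiv:1701.05179, early version of [12].

[12] Ignatiadis, N. and Huber, W. (2021). Covariate powered cross-weighted multiple testing. *J. R. Stat. Soc. B* **83** 720–751.

[13] Ignatiadis, N., Klaus, B., Zaugg, J. B. and Huber, W. (2016). Data-driven hypothesis weighting increases detection power in genome-scale multiple testing. *Nature Methods* **13** 577–580.

[14] Ignatiadis, N., Wang, R. and Ramdas, A. (2026). Tiny but uniform improvements of adaptive BH procedures via compound e-values. arXiv:2603.21424.

[15] Kasiviswanathan, S. P., Nissim, K., Raskhodnikova, S. and Smith, A. (2013). Analyzing graphs with node differential privacy. *Theory of Cryptography Conference* 457–476.

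[16] Lei, L. and Fithian, W. (2018). AdaPT: an interactive procedure for multiple testing with side information. *J. R. Stat. Soc. B* **80** 649–679.

[17] Li, A. and Barber, R. F. (2019). Multiple testing with the structure-adaptive Benjamini–Hochberg algorithm. *J. R. Stat. Soc. B* **81** 45–74.

[18] Madow, W. G. (1949). On the theory of systematic sampling, II. *Ann. Math. Statist.* **20** 333–354.

[19] McKenna, R. and Sheldon, D. (2020). Permute-and-flip: a new mechanism for differentially private selection. *Advances in Neural Information Processing Systems* **33**.

[20] Nguyen, D. T. and Fithian, W. (2025). Controlling the false discovery rate under a non-parametric graphical dependence model. arXiv:2506.24126.

[21] Pournaderi, M. (2026). Finite-sample FDR control for greedy aggregation over networks. arXiv:2609.14170.

[22] Ramdas, A. (2026). Anchored multiple testing: a transparent use of e-closure to improve FDR procedures. arXiv:2610.11279.

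[23] Ramdas, A., Barber, R. F., Wainwright, M. J. and Jordan, M. I. (2019). A unified treatment of multiple testing with prior knowledge using the p-filter. *Ann. Statist.* **47** 2790–2821.

[24] Xu, Z. and Ramdas, A. (2023). More powerful multiple testing under dependence via randomization. arXiv:2305.11126.

[25] Zhao, H. and Zhou, H. (2024). τ-censored weighted Benjamini–Hochberg procedures under independence. *Biometrika* **111** 479–496.
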